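# A Short Proof of the Semidefinite Reformulation of Wasserstein Distributionally Robust CVaR Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Taha and Bitar showed that minimizing the worst-case conditional value-at-risk (CVaR) of the squared error of an affine estimator, over a type-2 Wasserstein ball with finitely supported center, is equivalent to a semidefinite program. Their proof starts from a general strong duality theorem for worst-case risk. We give a short proof whose only outside ingredient is the finite-dimensional separating hyperplane theorem. The argument transports only the tail of the distribution, and the coefficients of one hyperplane are then exactly the auxiliary variables of the semidefinite program. It needs no optimal transport duality theorem, minimax interchange, or matrix inverse.

## I. Introduction

A forecaster who is mainly concerned with large errors can score an estimator by the CVaR of its squared error. Because data say little about tails, it is natural to take the worst such score over a Wasserstein ball around the empirical distribution. Al Taha and Bitar [1] introduced this estimation problem. Their main result [1, Theorem 3] is that, for affine estimators, it is equivalent to a semidefinite program (SDP).

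The difficulty is exactness. CVaR is an infimum over a threshold $\tau$, so its worst case is a sup-inf problem over infinitely many distributions. The usual treatment first exchanges the supremum and the infimum, and then dualizes the resulting worst-case expectation. We replace both steps by one elementary separation argument.

*Related Work:* The proof in [1] imports both steps through [2, Theorem 5.22]. It then evaluates the dual using a matrix inverse, treats separately the multiplier at which that inverse fails to exist, and reaches the SDP through changes of variables and three Schur complements.

Duality for worst-case expectations is established in [3]–[6]. The shortest proof we know is that of Zhang, Yang, and Gao [7], who use concavity in the transport budget and also treat risk-averse problems. Starting from their formula for expectations shortens the dualization, but the exchange and the matrix computations remain.

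Several ideas used below are known:

- The description of CVaR through dominated measures is classical [8].
- Splitting a transport plan according to the atom it leaves is taken from [3].
- Esteban-Pérez and Morales [9, Theorem 1] obtain a dual of the same form as (3) below for a partial transport problem with prescribed mass, in the setting of conditional expectations. Theirs is the closest formulation to ours.
- Separation in a space of moments is the standard approach to moment problems [10], [11], and we normalize the hyperplane by Slater's argument [12, Sec. 5.3.2].

*Summary of Contributions:* Our contribution is the proof, as the reformulations themselves are known. The main observation is that, for a nonnegative loss, the tail need only have mass *at most* $\alpha$. Every constraint on its transport is then an inequality, and transporting nothing satisfies all of them strictly, even when $\alpha=1$. A single hyperplane therefore supplies $\tau$ together with all the other multipliers. Completing one square turns the resulting inequalities into the SDP. Although the SDP no longer requires it, we also give a direct proof of the general quadratic formula [1, Theorem 2].

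*Organization:* Section II recalls the problem and Section III states the results. Section IV works out an example, and Section V concludes. The proofs are in the appendix, where Parts A and B form the entire proof of the main theorem.

*Notation:* We write $(x)_+=\max\{x,0\}$, $\mathbb R_+=[0,\infty)$, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. The unit mass at $v$ is $\delta_v$, and $|\mu|$ is the total mass of a measure $\mu$. The set $\mathcal M(\mathbb R^d)$ consists of the Borel probability measures with finite second moments. Random vectors are set in bold.

## II. Problem Formulation

We use the setting of [1]. A signal $\boldsymbol x\in\mathbb R^n$ is to be estimated from an observation $\boldsymbol y\in\mathbb R^m$. Put $\boldsymbol z=(\boldsymbol x,\boldsymbol y)$ and $d=n+m$.

**Definition 1.** For $P,P_0\in\mathcal M(\mathbb R^d)$, the squared *type-2 Wasserstein distance* $W_2(P,P_0)^2$ is the infimum of $\mathbb E\|\boldsymbol v-\boldsymbol z\|^2$ over all couplings of $\boldsymbol v\sim P$ and $\boldsymbol z\sim P_0$.

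A nominal distribution $P_0$ and a radius $r$ determine the *ambiguity set*
$$\mathcal P:=\{P\in\mathcal M(\mathbb R^d): W_2(P,P_0)\le r\}.$$

**Definition 2** ([13]). The *CVaR* of a Borel loss $\ell$ at level $\alpha\in(0,1]$ is
$$\mathrm{CVaR}^\alpha_P(\ell):=\inf_{\tau\in\mathbb R}\Big\{\tau+\frac1\alpha\,\mathbb E_P[(\ell-\tau)_+]\Big\}.$$

We denote the worst-case CVaR by
$$V(\ell):=\sup_{P\in\mathcal P}\mathrm{CVaR}^\alpha_P(\ell).$$
The affine estimator $y\mapsto Ay+b$ has squared error
$$\ell_{A,b}(z):=\|x-Ay-b\|^2=\|Fz+b\|^2,\qquad F:=[-I_n,\ A],\tag{1}$$
and the estimation problem is
$$\inf_{A\in\mathbb R^{n\times m},\ b\in\mathbb R^n}V(\ell_{A,b}).\tag{2}$$

## III. Convex Reformulation

We first express the worst-case CVaR through pointwise upper bounds on the loss. For the squared error, these bounds are the matrix inequalities of the SDP.

### A. Dual Reformulation of Worst-Case CVaR

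The only result we import is that two disjoint nonempty convex subsets of $\mathbb R^k$ are weakly separated by a hyperplane [12, Sec. 2.5.1]. We use it in the following form.

**(S)** *Let $K\subseteq\mathbb R^k$ be nonempty and convex, and let $a\in\mathbb R^k$. If no point of $K$ is strictly smaller than $a$ in every coordinate, then some nonzero $\lambda\in\mathbb R_+^k$ satisfies $\lambda^\top\xi\ge\lambda^\top a$ for all $\xi\in K$.*

To obtain this form, separate $K$ from the open orthant $\{\xi:\xi<a\}$. The normal vector is nonnegative because the orthant is unbounded below in each coordinate.

**Theorem 1.** *Let $r>0$, $\alpha\in(0,1]$, and $P_0=\sum_{i=1}^Np_i\delta_{z_i}$ with all $p_i>0$. For every Borel function $\ell:\mathbb R^d\to\mathbb R_+$, the value $V(\ell)$ is the infimum of*
$$\tau+\frac1\alpha\Big(\gamma r^2+\sum_{i=1}^Np_is_i\Big)\tag{3a}$$
*over all $\tau\in\mathbb R$, $\gamma\in\mathbb R_+$, and $s\in\mathbb R_+^N$ satisfying*
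$$\ell(v)\le\tau+s_i+\gamma\|v-z_i\|^2\qquad\text{for all }v\in\mathbb R^d,\ i=1,\dots,N.\tag{3b}$$
*The infimum is attained whenever it is finite.*

### B. Semidefinite Programming Reformulation

The next statement is the main theorem of [1], with the meaning of the equivalence made explicit.

**Theorem 2** (SDP reformulation [1, Theorem 3]). *Let $r>0$ and $\alpha\in(0,1]$, and let $P_0$ be uniform on $\{z_1,\dots,z_N\}\subseteq\mathbb R^d$. Consider the SDP*
$$\inf\ \ \tau+\frac1\alpha\Big(\gamma r^2+\frac1N\sum_{i=1}^Ns_i\Big)\tag{4a}$$
*in the variables $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, $\gamma\in\mathbb R_+$, $\tau\in\mathbb R$, $s\in\mathbb R^N_+$, with $F=[-I_n,\ A]$ and the constraints*
$$\begin{bmatrix}\gamma I_d&F^\top\\F&I_n\end{bmatrix}\succ0,\tag{4b}$$
$$M_i:=\begin{bmatrix}\tau+s_i+\gamma\|z_i\|^2&\gamma z_i^\top&-b^\top\\ \gamma z_i&\gamma I_d&F^\top\\-b&F&I_n\end{bmatrix}\succeq0,\qquad i=1,\dots,N.\tag{4c}$$
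*For every fixed $(A,b)$, the infimum over $(\gamma,\tau,s)$ is finite and equals $V(\ell_{A,b})$. Thus problems (2) and (4) are equivalent: they assign the same value to every estimator and have the same optimal value.*

The proof also covers unequal weights, with $\sum_ip_is_i$ in place of $\frac1N\sum_is_i$.

### C. General Nominal Distributions

In [1], the SDP is deduced from the formula below. Our proof of Theorem 2 does not use it, but the same method proves it as well.

**Theorem 3** ([1, Theorem 2]). *Let $r>0$, $\alpha\in(0,1]$, and $P_0\in\mathcal M(\mathbb R^d)$. Let $\ell(z)=z^\top Qz+2q^\top z$, where $Q$ is any symmetric matrix and $q\in\mathbb R^d$. Set $Q_\gamma:=\gamma I_d-Q$ and $\Gamma:=\{\gamma\ge0:Q_\gamma\succ0\}$, and for $\gamma\in\Gamma$ define*
$$h_\gamma(z):=(\gamma z+q)^\top Q_\gamma^{-1}(\gamma z+q)-\gamma\|z\|^2.$$
*Then $V(\ell)$ is finite and equals the value of the convex program*
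$$\inf_{\gamma\in\Gamma}\Big\{\frac{\gamma r^2}{\alpha}+\mathrm{CVaR}^\alpha_{P_0}(h_\gamma)\Big\}.\tag{5}$$

## IV. Example

Unlike the infimum in Theorem 1, the infimum in (4) need not be attained. Take $N=1$ and $z_1=0$.

At any feasible point, the top-left entry of (4c) gives $\tau+s_1\ge0$. Testing (4b) on the vector $((x,0),x)$ with $x\ne0$ gives $\gamma>1$. Hence the objective is strictly larger than $r^2/\alpha$. On the other hand, $A=0$, $b=0$, $\tau=s_1=0$ is feasible for every $\gamma>1$. The optimal value is therefore $r^2/\alpha$, and no feasible point attains it.

In problem (2), the zero estimator does attain this value. A worst-case distribution for it is
$$(1-\alpha)\delta_0+\alpha\delta_{(x,0)},\qquad \|x\|^2=r^2/\alpha.$$
The whole transport budget is spent on the tail of mass $\alpha$, and the rest stays in place. The proofs use distributions of this kind.

## V. Conclusion

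The SDP of Al Taha and Bitar follows from one separating hyperplane and one completed square. The proof also explains its auxiliary variables: $s_i$ prices the mass available at $z_i$, $\tau$ prices the mass of the tail, and $\gamma$ prices transport. Theorem 1 uses only nonnegativity and measurability of the loss. It thus gives an exact reformulation for any class of estimators, and tractability depends only on how well (3b) can be handled.

## Appendix: Deferred Proofs

### A. Proof of Theorem 1

Write $V=V(\ell)$. We show that every feasible point of (3) has objective at least $V$, and then find one whose objective is at most $V$.

*Step 1 (Upper bound):* Let $(\tau,\gamma,s)$ be feasible, let $P\in\mathcal P$, and couple $\boldsymbol v\sim P$ with $\boldsymbol z\sim P_0$. Since $s_i,\gamma\ge0$, constraint (3b) gives
$$(\ell(\boldsymbol v)-\tau)_+\le s_i+\gamma\|\boldsymbol v-\boldsymbol z\|^2\qquad\text{on the event }\{\boldsymbol z=z_i\}.$$
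Take expectations and then the infimum over couplings. This yields $\mathbb E_P[(\ell-\tau)_+]\le\sum_ip_is_i+\gamma r^2$, so $V$ is at most (3a). If $V=\infty$ we are done, so assume that $V<\infty$.

*Step 2 (Transporting the tail):* A *plan* is a tuple $\mu=(\mu_1,\dots,\mu_N)$ of finitely supported nonnegative measures on $\mathbb R^d$, of arbitrary finite mass. We regard $\mu_i$ as mass sent out from $z_i$, and put
$$c(\mu):=\sum_i\int\|v-z_i\|^2\,d\mu_i(v),\qquad L(\mu):=\sum_i\int\ell\,d\mu_i.$$
We claim that
$$|\mu_i|\le p_i\ \text{ for all } i,\quad\sum_i|\mu_i|\le\alpha,\quad c(\mu)\le r^2\qquad\Longrightarrow\qquad L(\mu)\le\alpha V.\tag{6}$$
Indeed, leaving the unsent mass in place transports $P_0$ at cost $c(\mu)$ to the probability measure
$$P:=\sum_i\big(\mu_i+(p_i-|\mu_i|)\delta_{z_i}\big).$$
Hence $P\in\mathcal P$. For $\tau\ge0$, integrating $\ell\le\tau+(\ell-\tau)_+$ against $\sum_i\mu_i\le P$ gives
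$$L(\mu)\le\alpha\tau+\mathbb E_P[(\ell-\tau)_+].\tag{7}$$
For $\tau<0$, the right side equals $\mathbb E_P[\ell]+(1-\alpha)|\tau|$ because $\ell\ge0$. This is at least its value at $\tau=0$, so (7) holds for all $\tau$. Taking the infimum over $\tau$ proves (6). In particular, $V\ge0$.

*Step 3 (One hyperplane):* As $\mu$ ranges over all plans, the vectors
$$\Big(|\mu_1|,\dots,|\mu_N|,\ \sum_i|\mu_i|,\ c(\mu),\ -L(\mu)\Big)\in\mathbb R^{N+3}$$
form a convex set, since each entry is linear in $\mu$. By (6), none of them is strictly smaller in every coordinate than $(p_1,\dots,p_N,\alpha,r^2,-\alpha V)$. So (S) provides a nonzero vector $(s,\tau,\gamma,\theta)\ge0$ such that every plan satisfies
$$\sum_i\int\big(s_i+\tau+\gamma\|v-z_i\|^2-\theta\ell(v)\big)\,d\mu_i(v)\ \ge\ \sum_ip_is_i+\alpha\tau+\gamma r^2-\theta\alpha V.\tag{8}$$
The plan $\mu=0$ gives
$$\sum_ip_is_i+\alpha\tau+\gamma r^2\le\theta\alpha V.\tag{9}$$
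Since $p_i$, $\alpha$, and $r$ are positive, $\theta=0$ would force the whole vector to vanish. We may therefore rescale so that $\theta=1$. Then (9) says that (3a) is at most $V$.

Finally, fix $i$ and $v$, and apply (8) to the plan with $\mu_i=t\delta_v$ and all other entries zero. Dividing by $t$ and letting $t\to\infty$ gives (3b). ∎

### B. Proof of Theorem 2

Fix $(A,b)$, and take $\ell=\ell_{A,b}$ and $p_i=1/N$. Problem (3) is feasible, because $\ell(v)\le2\ell(z_i)+2\|F\|^2\|v-z_i\|^2$. Hence $V(\ell)$ is finite.

For $\xi=(1,-v,u)$ with $v\in\mathbb R^d$ and $u\in\mathbb R^n$, expanding the quadratic form gives
$$\xi^\top M_i\,\xi=\tau+s_i+\gamma\|v-z_i\|^2-\|Fv+b\|^2+\|u-(Fv+b)\|^2.$$
Scalar multiples of such vectors are dense in $\mathbb R^{1+d+n}$, so $M_i\succeq0$ exactly when this expression is nonnegative for all $u$ and $v$. Minimizing over $u$ shows that (4c) is equivalent to (3b). By Theorem 1, the infimum of (4a) subject to (4c) is $V(\ell)$.

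It remains to impose (4b). If (4c) holds, the matrix in (4b) is positive semidefinite, being a principal submatrix of $M_1$. Replace $\gamma$ by $\gamma+\varepsilon$ with $\varepsilon>0$. This preserves (3b), and hence (4c). It also makes (4b) hold: the quadratic form at $(v,u)$ gains $\varepsilon\|v\|^2$, and it equals $\|u\|^2$ when $v=0$. The objective grows by $\varepsilon r^2/\alpha$, which is arbitrarily small, so (4b) does not change the infimum. ∎

### C. Proof of Theorem 3

Write $V=V(\ell)$. The loss may now be negative, so we give the tail mass exactly $\alpha$. As in [7], we introduce a multiplier only for the transport budget. All integrands have at most quadratic growth and are therefore integrable.

*Step 1 (Upper bound):* For $\gamma\in\Gamma$, completing the square gives
$$h_\gamma(z)=\max_v\{\ell(v)-\gamma\|v-z\|^2\},$$
with maximizer $T_\gamma(z):=Q_\gamma^{-1}(\gamma z+q)$. Thus $(h_\gamma(z)-\tau)_+$ is jointly convex in $(\gamma,\tau)$, and (5) is a convex program. Moreover,
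$$(\ell(v)-\tau)_+\le(h_\gamma(z)-\tau)_++\gamma\|v-z\|^2.$$
Integrating over couplings as in Part A shows that $V$ is at most (5), so $V<\infty$. Also $V\ge\mathbb E_{P_0}[\ell]>-\infty$, because $\tau+(\ell-\tau)_+/\alpha\ge\ell$.

*Step 2 (The multiplier):* Consider the convex set of nonnegative measures $\mu$ on pairs $(z,v)$ that have mass $\alpha$, finite second moments, and first marginal $\mu^{(1)}\le P_0$. Write $\mu^{(2)}$ for the second marginal, and put
$$c(\mu):=\int\|v-z\|^2\,d\mu,\qquad L(\mu):=\int\ell(v)\,d\mu.$$
If $c(\mu)\le r^2$, then $P:=\mu^{(2)}+P_0-\mu^{(1)}$ belongs to $\mathcal P$. Since $\mu^{(2)}\le P$ has mass exactly $\alpha$, inequality (7) holds for every real $\tau$, and so $L(\mu)\le\alpha V$.

Apply (S) to the points $(c(\mu),-L(\mu))$ and to $a=(r^2,-\alpha V)$. We obtain a nonzero pair $(\gamma_0,\theta)\ge0$ with
$$\theta L(\mu)-\gamma_0c(\mu)\le\theta\alpha V-\gamma_0r^2\qquad\text{for all }\mu.\tag{10}$$
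Test (10) on the image of $\alpha P_0$ under $z\mapsto(z,z+u)$. The choice $u=0$ rules out $\theta=0$, so we may take $\theta=1$. The left side is then a quadratic polynomial in $u$ that is bounded above and has quadratic part $\alpha u^\top(Q-\gamma_0I_d)u$. Hence $Q\preceq\gamma_0I_d$, and every $\gamma>\gamma_0$ lies in $\Gamma$.

*Step 3 (Lower bound):* Fix $\gamma>\gamma_0$. There is a measure $0\le\nu\le P_0$ of mass $\alpha$ with
$$\int h_\gamma\,d\nu\ge\alpha\,\mathrm{CVaR}^\alpha_{P_0}(h_\gamma).$$
For $\alpha=1$, take $\nu=P_0$ and let $\tau\to-\infty$ in Definition 2. For $\alpha<1$, choose $\tau$ with $P_0(h_\gamma>\tau)\le\alpha\le P_0(h_\gamma\ge\tau)$. Let $\nu$ consist of $P_0$ on $\{h_\gamma>\tau\}$ together with the fraction of $P_0$ on $\{h_\gamma=\tau\}$ that brings its mass to $\alpha$. Then $\int h_\gamma\,d\nu=\alpha\tau+\mathbb E_{P_0}[(h_\gamma-\tau)_+]$, which gives the required inequality.

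Let $\mu$ be the image of $\nu$ under the affine map $z\mapsto(z,T_\gamma(z))$. By (10),
$$\alpha\,\mathrm{CVaR}^\alpha_{P_0}(h_\gamma)\le\int h_\gamma\,d\nu=L(\mu)-\gamma c(\mu)\le L(\mu)-\gamma_0c(\mu)\le\alpha V-\gamma_0r^2.$$
The objective of (5) at $\gamma$ is therefore at most $V+(\gamma-\gamma_0)r^2/\alpha$. Letting $\gamma\downarrow\gamma_0$ completes the proof. ∎

## References

[1] F. Al Taha and E. Bitar, "Wasserstein distributionally robust risk-sensitive estimation via conditional value-at-risk," arXiv:2604.18546, 2026.

[2] D. Kuhn, S. Shafiee, and W. Wiesemann, "Distributionally robust optimization," *Acta Numerica*, vol. 34, 2025.

[3] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Mathematical Programming*, vol. 171, 2018.

[4] J. Blanchet and K. Murthy, "Quantifying distributional model risk via optimal transport," *Mathematics of Operations Research*, vol. 44, no. 2, 2019.

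[5] R. Gao and A. J. Kleywegt, "Distributionally robust stochastic optimization with Wasserstein distance," *Mathematics of Operations Research*, vol. 48, no. 2, 2023.

[6] D. Bartl, S. Drapeau, and L. Tangpi, "Computational aspects of robust optimized certainty equivalents and option pricing," *Mathematical Finance*, vol. 30, no. 1, 2020.

[7] L. Zhang, J. Yang, and R. Gao, "A short and general duality proof for Wasserstein distributionally robust optimization," arXiv:2205.00362.

[8] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed. De Gruyter, 2016, ch. 4.

[9] A. Esteban-Pérez and J. M. Morales, "Distributionally robust stochastic programs with side information based on trimmings," extended version, arXiv:2009.10592.

[10] K. Isii, "On sharpness of Tchebycheff-type inequalities," *Annals of the Institute of Statistical Mathematics*, vol. 14, 1962.

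[11] A. Shapiro, "On duality theory of conic linear problems," in *Semi-Infinite Programming: Recent Advances*. Kluwer, 2001.

[12] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, 2000.
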